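\documentclass[10pt,conference]{IEEEtran}

\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{claim}{Claim}
\DeclareMathOperator{\cl}{cl}

\begin{document}

\title{Analysis of the Overhead of the LT Decoder\\ under Limited Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how much a small amount of feedback can reduce the overhead of rateless XOR codes under belief propagation decoding. The codes have $k$ input symbols and must work for every erasure pattern, and the receiver may return $B$ bits without noise or delay. For fixed $\epsilon>0$ and $1\le B\le k^{1/3-\epsilon}$, we prove that the least possible overhead is $\sqrt{k/B}$ symbols, up to a power of $\log k$ that depends on $\epsilon$. The lower bound allows any rule for choosing neighbors, and any linear precode of constant rate. The matching codes are trees of LT-codes, decoded with $O(k\log k)$ XORs on average. We also prove that LT-codes which use feedback only to choose degrees need overhead of order at least $\sqrt k/\log k$, however many bits are returned.
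\end{abstract}

\section{Introduction}

Background on Fountain codes, LT-codes and their belief propagation (BP) decoder can be found in \cite{luby}, \cite{raptor}. The decoder recovers the $k$ input symbols one at a time from the \textit{ripple}, the set of output symbols with a single unrecovered neighbor. The \textit{overhead} is the number of output symbols collected in excess of $k$.

Karp et al.\ \cite{finite} computed the expected size of the ripple. Maatouk and Shokrollahi \cite{second} showed that its standard deviation is $O(\sqrt k)$ while a constant fraction of the input is unrecovered, and proposed designing codes whose expected ripple stays several standard deviations above zero. Such a margin has a price, since of two ripple elements with the same neighbor one is wasted. Luby's codes \cite{luby} have overhead $O(\sqrt k\ln^2(k/\delta))$ at error probability $\delta$.

The receiver sees these fluctuations as they occur, so one may ask what it gains by reporting them. Many uses of feedback have been proposed. Beimel et al.\ \cite{rt}, Hagedorn et al.\ \cite{shifted}, and Cassuto and Shokrollahi \cite{online} adapt the degrees to the state of the decoder; see also \cite{silas}. Kokalj-Filipovi\'c et al.\ \cite{doped} request an input symbol whenever the ripple is empty, and study this with a random walk model. S{\o}rensen et al.\ \cite{role}, \cite{rfc} consider acknowledgments and codes with a few feedback opportunities, and Hashemi et al.\ \cite{nonuniform} bias the choice of neighbors. We know of no earlier scheme that provably gives BP an overhead of $k^{1/2-\gamma}$, for some $\gamma>0$, with $o(\sqrt k)$ bits of feedback. Nor do we know of a lower bound for general schemes in terms of the number of bits.

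In this paper we find the trade-off in a polynomial range. Let $W(k,B)$ be the least overhead at which an XOR code with $B$ bits of feedback lets BP succeed with probability at least $1/2$ under every erasure pattern. We prove that
\begin{equation}\label{law}
c\sqrt{\frac{k}{B\ln k}}\;\le\; W(k,B)\;\le\;\sqrt{\frac kB}\,(\ln k)^{C}
\end{equation}
for $1\le B\le k^{1/3-\epsilon}$ and large $k$. Here $c>0$ is absolute and $C$ depends only on $\epsilon$.

First, we prove the lower bound (Theorem \ref{lower}). For independent output symbols with arbitrary distributions, we show that each stretch of decoding steps has a constant chance of either stalling or wasting many symbols. A small overhead is therefore exponentially unlikely, and few bits of feedback cannot make it likely. The same estimate shows that adapting only the degrees of an LT-code cannot bring the overhead below order $\sqrt k/\ln k$ (Theorem \ref{degrees}).

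Second, we construct codes that meet the bound (Theorem \ref{upper}). If the ripple is corrected $B$ times, it should need a margin of only $\sqrt{k/B}$. However, each correction must put many symbols into the ripple, and the encoder has not been told which input symbols are missing. We use output symbols of the form $v'+v''+v$, where $v'$ and $v''$ lie in a small block of input symbols not used so far. If $v$ is known, the output symbol helps to decode the small block. If not, it reveals $v$ once $v'$ and $v''$ are known. Applying this recursively gives a tree of LT-codes in which each block passes the fluctuations of its ripple on to its children.

We use the Poisson model of Darling and Norris \cite{dn} and of Maneva and Shokrollahi \cite{ms}, and the exponential thresholds that Sellke \cite{sellke} introduced for epidemics. The lower bound exploits the fact that $\ell$ observations cannot reliably detect a relative change of $\ell^{-1/2}$ in a density, an idea familiar from finite-size scaling \cite{ccfs}.

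All our results concern BP; with Gaussian elimination, dense random codes have constant overhead without feedback. The results are asymptotic, and we have not tried to make the construction competitive at practical lengths.

\section{Preliminaries - codes with feedback and runs of the decoder}\label{prelim}

An output symbol is the XOR of a nonempty set of input symbols, and we identify it with this set. Encoder and receiver share a random seed. In slot $t=1,2,\ldots$ the encoder sends a set $e_t$. An \textit{erasure pattern} is an infinite set of slots, fixed independently of the seed, whose symbols are delivered.

In a \textit{code with $B$ bits of feedback}, the receiver may send bits before any slot, at most $B$ in all. They may depend on everything it has seen, and they arrive at once and without error. The set $e_t$ is an arbitrary function of $t$, the seed, the bits sent so far, and the times at which they were sent. The code has \textit{error probability at most $\delta$ at overhead $W$} if, for every message and erasure pattern, BP recovers the input from the first $k+W$ delivered symbols with probability at least $1-\delta$.

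Suppose that, as is usual, the output symbols are drawn independently from a distribution selected by the feedback bits, and the feedback depends only on the sequence of delivered symbols and on independent randomness. Then the error probability is the same for all erasure patterns, so our lower bound applies to such codes on every erasure channel. The codes of Section \ref{tree} are of this kind.

For the lower bound we also allow a linear precode of dimension $k$ and length $K$, as in Raptor codes. Output symbols are then subsets of the $K$ intermediate symbols. Let $\cl(S)$ be the set of intermediate symbols determined by those in $S$. After each BP step the decoder may replace the recovered set $S$ by $\cl(S)$. Without a precode, $K=k$ and $\cl(S)=S$.

Let $X$ be a multiset of output symbols and let $S_0=\cl(S_0)$ be a starting set, by default $\cl(\emptyset)$. A \textit{run} of length $n$ is a sequence $e_1,\ldots,e_n$ of members of $X$ with
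\[|e_i\setminus S_{i-1}|=1,\qquad S_i:=\cl(S_{i-1}\cup e_i).\]
Its \textit{waste} is the number of members of $X$ contained in $S_n$, minus $n$. Waste does not decrease when a run is extended. If a run cannot be extended, then by induction every other run stays inside its final set. Thus all such runs end in the same set, which is the set recovered by the decoder.

Call $X$ \textit{$(n,W)$-good} if every run of length less than $n$ can be extended and every run has waste at most $W$.

\begin{claim}\label{good}
If the decoder succeeds on $X$ and $|X|\le k+W$, then $X$ is $(k,W)$-good.
\end{claim}

\begin{IEEEproof}
Each step raises the rank of the recovered set by one. Every run therefore extends to a run of length $k$ that recovers everything, and this run has waste $|X|-k$.
\end{IEEEproof}

We say that $X$ is \textit{Poisson with intensity $\nu$} if the multiplicities of the sets $e$ are independent Poisson variables with finite means $\nu(e)$. Equivalently, with $|\nu|=\sum_e\nu(e)$, $X$ consists of a Poisson number, of mean $|\nu|$, of independent samples from $\nu/|\nu|$. Throughout, $k$ is sufficiently large.

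\section{A Lower Bound on the Overhead}\label{lowersec}

We begin with an estimate that involves no feedback and holds for every intensity.

\begin{claim}\label{ball}
There is an absolute constant $c_0>0$ with the following property. Let $X$ be Poisson, with any intensity, precode and starting set. If $\ell$ and $n$ are integers with $\max(4,K^{2/3})\le\ell\le n$, then
\[\Pr\left[X\text{ is }\big(n,\,c_0n\sqrt\ell/K\big)\text{-good}\right]\le 2e^{-c_0n/\ell}.\]
\end{claim}

\begin{IEEEproof}
We build a run while revealing $X$ gradually. The state consists of the final set $S$ of the current run and an intensity $\nu$. All revealed members belong to the run, and given the past, the unrevealed members are Poisson with intensity $\nu$.

A \textit{scan at rate $\lambda\le1$} proceeds as follows. Split the unrevealed members into independent Poisson multisets with intensities $\lambda\nu$ and $(1-\lambda)\nu$. Represent the first by Poisson processes of rate $\lambda$ on intervals of lengths $\nu(e)$, one for each set $e$. In a fixed ordering of the sets, take the first $e$ with $|e\setminus S|=1$ whose interval is not used up, and move along this interval. The element of $e\setminus S$ is the current \textit{target}. When a point is met, append $e$ to the run and update $S$. Then, or when the interval is used up, choose $e$ again.

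The scan \textit{completes} when it has met $\ell$ points, and \textit{stalls} if it runs out of sets before that. If it traversed a length $t(e)$ of the interval of $e$, the new intensity is $\nu(e)-\lambda t(e)$, by the strong Markov property.

Let $\Phi=\sum_{e\subseteq S}\nu(e)$. Sets inside $S$ are never scanned, so $\Phi$ does not decrease. Given the past, the waste of the current run is Poisson with mean $\Phi$. Put
\[\theta=\ell^{-1/2},\qquad \alpha=\frac1{81},\qquad \omega=\frac{\alpha\ell^{3/2}}{8K}\ge\frac\alpha8 .\]
We perform $N=\lfloor n/\ell\rfloor$ scans. If a scan at rate $1$ from the current state would stall with probability at least $1/2$, we use rate $1$. Otherwise we use rate $1-\theta$. A scan is \textit{costly} if it has rate $1$ and stalls, or if it increases $\Phi$ by at least $\omega$. We show that, given the past, each scan is costly with probability at least $\alpha/2$. Only the case of rate $1-\theta$ needs proof.

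The course of a scan is a function, not depending on $\lambda$, of $\ell$ independent exponential waiting times of rate $\lambda$. Let $T$ be their sum. At rate $1$ the scan would complete with probability at least $1/2$, and $\Pr[T<\ell-2\sqrt\ell]\le1/4$ by Chebyshev's inequality. When $T\ge\ell-2\sqrt\ell$, the ratio of the densities of the waiting times at rates $1-\theta$ and $1$ is
\[(1-\theta)^\ell e^{\theta T}\ge e^{-\theta\ell-\theta^2\ell+\theta T}\ge e^{-3}.\]
So at rate $1-\theta$ the scan completes with probability at least $e^{-3}/4>\alpha$.

Let $\tau=\alpha\ell/(4K)$. Call a point \textit{early} if, when it is met, the present scan has traversed a length less than $\tau$ with the current target. Early points can be met over a total length of at most $K\tau$, so their expected number is at most $\alpha\ell/4$. By Markov's inequality, with probability at least $\alpha/2$ the scan completes and at least $\ell/2$ of its points are not early.

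Consider the sets that were scanned with the targets of these points. They were not inside $S$ before the scan, and they are inside $S$ after it. A set can have only one target, so their lengths $t(e)$ add up to at least $\tau\ell/2$. Each retains intensity $\nu(e)-(1-\theta)t(e)\ge\theta t(e)$. Hence $\Phi$ has increased by at least $\theta\tau\ell/2=\omega$, as required.

By the Chernoff bound, at least $\alpha N/4$ scans are costly, except with probability $e^{-\alpha N/16}$. If a scan at rate $1$ stalls, we have a run of length less than $n$ that cannot be extended, and $X$ is not good. Otherwise the costly scans give $\Phi\ge\alpha N\omega/4$ at the end. Then, except with probability $e^{-\Phi/8}\le e^{-\alpha^2N/256}$, the waste exceeds
\[\frac\Phi2\ge\frac{\alpha^2n\sqrt\ell}{128K},\]
where we used $N\ge n/(2\ell)$. The claim follows with $c_0=\alpha^2/512$.
\end{IEEEproof}

Now consider a code with $B\ge1$ bits of feedback and a precode of rate $k/K\ge\rho$. Put
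\[\ell=\left\lfloor\frac{c_0k}{6B\ln k}\right\rfloor,\qquad W_1=\frac{c_0k\sqrt\ell}{K}.\]
If $B\le ck^{1/3}/\ln k$ for a small enough $c=c(\rho)$, then $\ell\ge K^{2/3}$, and $W_1$ tends to infinity with $k$. Suppose that $W\le W_1/2$.

Fix the message. Take independent Poisson variables $P_1,P_2,\ldots$ of mean $1/k$, and deliver slot $t$ if $P_t\ge1$. Let $T$ be the slot of the $(k+W)$th delivery. Since $k+W\le2k$ and $\mathrm E(P_t-1)^+\le1/(2k^2)$, we have with probability $1-o(1)$
\begin{equation}\label{typical}
T\le3k^2\quad\text{and}\quad\sum_{t\le3k^2}(P_t-1)^+\le W_1/2 .
\end{equation}

A \textit{record} consists of a value $T\le3k^2$ and a sequence of at most $B$ bits with their times of sending. There are at most $3k^2(6k^2+1)^B\le k^{5B}$ records. A seed and a record determine sets $e_1,\ldots,e_T$. For each fixed seed and record, the multiset with $P_t$ copies of $e_t$ for $t\le T$ is Poisson. By Claim \ref{ball}, it is $(k,W_1)$-good with probability at most $2k^{-6B}$.

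If (\ref{typical}) holds and decoding succeeds, the multiset of the record that actually occurs has at most $k+W_1$ members. It is then $(k,W_1)$-good by Claim \ref{good}. Hence the probability of success is at most $2k^{-B}+o(1)$. This is an average over erasure patterns, so the same bound holds for some fixed pattern. We have proved the following.

\begin{theorem}\label{lower}
For every $\rho\in(0,1]$ there is a $c>0$ such that the following holds for large $k$ and $1\le B\le ck^{1/3}/\ln k$. Consider a code with $B$ bits of feedback, without a precode or with a linear precode of rate at least $\rho$. If it has error probability at most $1/2$ at overhead $W$, then
\[W\ge c\sqrt{\frac{k}{B\ln k}}.\]
\end{theorem}

In particular, overhead $o(k^{1/3})$ requires a number of bits of order at least $k^{1/3}/\ln k$.

Next, consider a \textit{degree-adaptive LT-code}. It has no precode and unlimited feedback. The degree of each output symbol is an arbitrary, possibly random, function of the past. Given the degree and the past, the neighbors form a uniformly random set of that size. We will see that in effect only $O(\ln^2k)$ bits of the feedback matter during the first half of decoding.

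Assume $W\le k$. For each $d$, draw in advance a list of $2k$ independent uniform $d$-sets, and use its $i$th entry as the $i$th delivered symbol of degree $d$. Call a degree \textit{light} if it is at most $\Delta=\lceil8\log_2k\rceil$, and \textit{heavy} otherwise. A \textit{configuration} consists of an initial segment of each light list and a starting set $S_0$ with $|S_0|\le\Delta$. There are at most $k^{3\Delta}$ configurations. Each determines a set $S$, the set that BP recovers from $S_0$ and the chosen segments. We show that two events are unlikely.

The first is that some configuration has $|S|<k/2$ and at least $\Delta$ entries of the heavy lists inside $S$. The set $S$ is independent of these entries. There are at most $2k^2$ of them, and each lies in such an $S$ with probability at most $2^{-\Delta}\le k^{-8}$. The event thus has probability at most $k^{3\Delta}(2k^{-6})^\Delta=o(1)$.

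The second is that some configuration is $(n,W+\Delta)$-good, where $n=\lfloor k/3\rfloor$. Replace the length of each segment by a Poisson variable with that mean. All $\Delta$ variables equal their means with probability at least $k^{-\Delta}$. Apply Claim \ref{ball} with $\ell=\lfloor c_0n/(5\Delta\ln k)\rfloor$. It bounds the probability of the second event by $2k^{3\Delta}k^{\Delta}k^{-5\Delta}=o(1)$, provided that
\begin{equation}\label{degcond}
W+\Delta\le c_0n\sqrt\ell/k .
\end{equation}

Suppose that decoding succeeds at overhead $W$. Start with the configuration formed by the delivered light symbols and $S_0=\emptyset$. As long as $|S|<k/2$, some delivered heavy symbol has exactly one neighbor outside $S$. Add this neighbor to $S_0$, which brings a new heavy entry inside $S$. If $|S|<k/2$ after $\Delta$ additions, the first event occurs.

Otherwise we reach a configuration in which every run that cannot be extended has length at least $k/2-\Delta\ge n$. Since $k$ of the delivered symbols are linearly independent, any set $S'$ contains at most $|S'|+W$ delivered symbols. A run ending in $S'$ has length at least $|S'|-\Delta$, and so has waste at most $W+\Delta$. Thus the second event occurs. As the right side of (\ref{degcond}) is of order $\sqrt k/\ln k$, we obtain the following.

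\begin{theorem}\label{degrees}
There is a $c>0$ such that, for large $k$, every degree-adaptive LT-code with error probability at most $1/2$ at overhead $W$ satisfies $W\ge c\sqrt k/\ln k$.
\end{theorem}

\section{A Tree of LT-Codes That Meets the Bound}\label{tree}

Fix $\epsilon\in(0,1/3)$, and let $D=\lceil1/\epsilon\rceil$ and $L=\ln k$. Let $r$ be an integer with $r\ge L$ and $r^D\le k^{1/3-\epsilon}$, and put
\[\eta=r^{-2},\qquad m=\lceil50rL\rceil .\]
Partition the input symbols into \textit{blocks}, indexed by the nodes of a complete $m$-ary tree of depth $D$. Blocks at level $i\ge1$ have size $b_i=\lfloor k/r^{3i}\rfloor$. The root has the remaining $b_0$ symbols, and $b_0\ge k/2$ because $m/r^3=o(1)$.

The reason for these sizes is as follows. A child will support its parent, of size $b$, for about $b/r$ steps, over which the parent's ripple fluctuates by $\sqrt{b/r}$. The child will feel this fluctuation divided by $r$. The result, $\sqrt{b/r^3}$, is what a block of size $b/r^3$ must cope with anyway. Claim \ref{transfer} makes this precise.

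For level $i$ define
\[w_i=\sqrt{k/r^{D+2i}},\quad A_i=C_0^{\,i+1}L,\quad \kappa_i=\frac1{8b_{i-1}b_i},\]
with $\kappa_0=0$. The absolute constant $C_0\ge1$ is chosen below. Let $\eta_i=\eta$ for $i<D$, and $\eta_D=0$. We have $k^{3\epsilon}\le w_i^2\le2b_i$ and $b_D\le w_D^2$. Since $r\le k^{\epsilon/3}$, we also have
\begin{equation}\label{slack}
\eta w_i\ge w_D/r\ge k^\epsilon\ge2A_i\qquad(i<D).
\end{equation}
When the block is understood, we omit the index on $b,w,A,\kappa$. For $0\le j\le b-1$, let
\[h(j)=\sum_{q=1}^j\frac1{b-q},\quad z_j=\ln\frac b{b-j},\quad\psi(j)=\frac w{b-j+w}.\]

The receiver \textit{processes} recovered input symbols one at a time, by removing them from the output symbols. It \textit{opens} a block $V$ at level $i\ge1$ by sending the name of $V$ and the number $J_0$ of symbols processed so far in the parent of $V$. The root is open from the start. There is no other feedback. From $J_0$ both sides compute
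\[\bar J(j)=b_{i-1}-(b_{i-1}-J_0)\exp\left(-\frac{\kappa j^2}{2\eta}\right).\]
This predicts the parent's progress at the time when $j$ symbols of $V$ have been processed. They also compute
\begin{equation}\label{H}
H(j)=(1-\eta_i)h(j)+2A\psi(j)-\kappa j\bar J(j),
\end{equation}
where the last term is absent for the root. The function $h$ corresponds to the Ideal Soliton distribution, and $\psi$ plays the role of Luby's robust term \cite{luby}. Write $\phi_n(j)=\binom jn/\binom{b-1}n$.

\begin{claim}\label{positive}
There are $a_0,\ldots,a_{b-1}\ge0$ with $H(j)=\sum_na_n\phi_n(j)$ for $0\le j\le b-1$.
\end{claim}

\begin{IEEEproof}
Mark $j$ out of $b-1$ objects and order all the objects at random. Then $\phi_n(j)$ is the probability that the first $n$ are marked. A given marked object precedes all unmarked ones with probability $1/(b-j)$, so $\sum_{n\ge0}\phi_n(j)=b/(b-j)$. Using this identity for $(b-1,j-1)$, we get
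\[\sum_{n=1}^{b-1}\frac{\phi_n(j)-\phi_n(j-1)}n=\frac1{b-1}\sum_{n=1}^{b-1}\frac{\binom{j-1}{n-1}}{\binom{b-2}{n-1}}=\frac1{b-j}.\]
Hence $h=\sum_{n\ge1}\phi_n/n$.

Let $s=j/(b-1)$. For $q\ge1$, $s^q$ is the probability that $q$ draws with replacement are all marked. Conditioning on the number of distinct objects drawn shows that $s^q$ is a convex combination of the $\phi_n$ with $1\le n\le q$. Since $\psi$ is a power series in $s$ with nonnegative coefficients, it is a nonnegative combination of the $\phi_n$.

Finally, let $\gamma=\kappa(b-1)^2/(2\eta)\le1/(8r)$. Then
\[\kappa j\bar J(j)=\kappa(b-1)s\left(J_0+(b_{i-1}-J_0)(1-e^{-\gamma s^2})\right).\]
This is a power series $\sum_{q\ge1}c_qs^q$ with
\[\sum_qq|c_q|\le\tfrac18(1+2\gamma)e^\gamma\le\tfrac14 .\]
Its coefficient on $\phi_0$ is zero. For $n\ge1$, its coefficient on $\phi_n$ is at most $\sum_{q\ge n}|c_q|\le1/(4n)\le(1-\eta_i)/n$.
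\end{IEEEproof}

The \textit{batch} of $V$ is a Poisson multiset with the following intensity $\nu$.
\begin{itemize}
\item Each $d$-subset of $V$ has intensity $a_{d-1}/\binom{b-1}{d-1}$.
\item Each set consisting of two symbols of $V$ and one symbol of its parent has intensity $\kappa$.
\end{itemize}
Once $V$ is opened, the encoder draws independent symbols from $\nu/|\nu|$ until the next feedback arrives. The receiver collects a Poisson number of them, of mean $|\nu|$, and then resumes decoding.

An unprocessed symbol is \textit{covered} if it is the only unprocessed neighbor of some collected output symbol. The receiver executes $\textsc{Finish}(\text{root})$, using the following two procedures.

\smallskip\noindent
$\textsc{Step}(V)$: While $V$ has no covered symbol, take the first child $V'$ of $V$ that has unprocessed symbols, open it if necessary, and call $\textsc{Step}(V')$. Declare failure if such a child is needed and none exists. Once $V$ has covered symbols, process the first of them.

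\smallskip\noindent
$\textsc{Finish}(V)$: Open $V$ if necessary. Call $\textsc{Step}(V)$ until all of $V$ is processed. Then call $\textsc{Finish}$ on the children of $V$, in order.

\smallskip
This is BP with a particular order of processing. If no failure is declared, BP succeeds on the union of the batches.

To analyze it, say that a set in a batch is \textit{exposed to $v$} from the moment $v$ is its only unprocessed element. The \textit{exposure} of $v$ is the total intensity of the sets exposed to it. Each set is exposed to at most one symbol. Moreover, the order of processing and the values $J_0$ depend only on the multiplicities of sets already exposed. So when a set is exposed, its multiplicity is Poisson and independent of the multiplicities examined before.

We may therefore give each symbol $v$ an independent Poisson process of rate $1$ on $[0,\infty)$, and read the multiplicities from consecutive intervals of this process. If $E_v$ is its first point, then $v$ is covered when its exposure reaches $E_v$. The course of the procedures is a function of the independent exponential variables $E_v$.

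Let $x_v$ be the exposure of $v$ when it is processed. If no failure is declared, every collected output symbol is eventually exposed. Given all the $E_v$, the number of collected symbols is then $k$ plus a Poisson variable of mean
\begin{equation}\label{mean}
\sum_v(x_v-E_v).
\end{equation}

Fix a block $V$ at level $i$, and let $E_{(1)}<\cdots<E_{(b)}$ be the values $E_v$ in $V$. Let $J(j)$ be the number of processed symbols of its parent during the $(j+1)$st call of $\textsc{Step}(V)$. During this call all unprocessed symbols of $V$ have the same exposure,
\[H(j)+\kappa jJ(j)+I .\]
Here the \textit{supply} $I$ is the sum of $\kappa_{i+1}\binom{j'}2$ over the children of $V$, where $j'$ is the number of processed symbols in the child. For a leaf, $I=0$. Exposures never decrease, so $V$ has a covered symbol exactly when $I$ is at least the \textit{demand}
\[g(j)=E_{(j+1)}-H(j)-\kappa jJ(j).\]

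Let $\Psi(I)$ be the least $j$ with $g(j)>I$, or $b$ if there is none. A child of $V$ is called only when $V$ has no covered symbol or is fully processed. In both cases exactly $\Psi(I)$ symbols of $V$ have been processed. At that time the earlier children are fully processed and the later ones are unopened. Using primes for the quantities of the $q$th child, we thus have
\begin{equation}\label{Jchild}
J'(j)=\Psi\Big(I_0+\kappa'\tbinom j2\Big),\qquad I_0=(q-1)\kappa'\tbinom{b'}2,
\end{equation}
and $J_0'=\Psi(I_0)$. These formulas define $g$ and $J$ for all blocks, from the root downwards, in terms of the $E_v$ alone. The procedures follow them as long as no failure is declared.

By (\ref{H}),
\begin{equation}\label{g}
g(j)=\eta_iz_j+\zeta(j)-2A\psi(j),
\end{equation}
where
\begin{align*}
\zeta(j)&=\xi(j)+\kappa j\big(\bar J(j)-J(j)\big),\\
\xi(j)&=E_{(j+1)}-h(j)+\eta_i\big(h(j)-z_j\big).
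\end{align*}
The term $\xi$ is the block's own fluctuation, and the other term of $\zeta$ is inherited from its parent.

Call a function $f$ on $\{0,\ldots,b-1\}$ \textit{$\Lambda$-tame} if there is a function $Z$ on $[0,\infty)$, with $Z(0)=0$ and Lipschitz constant at most $\Lambda/w$, such that
\[|f(j)-Z(z_j)|\le\Lambda\psi(j)\quad\text{for all }j.\]
The sum of a $\Lambda_1$-tame and a $\Lambda_2$-tame function is $(\Lambda_1+\Lambda_2)$-tame. Our aim is to show that $\zeta$ is $A$-tame in every block. In the next two proofs all implied constants are absolute and independent of $C_0$.

\begin{claim}\label{own}
There is an absolute constant $C_1$ such that, in each block, $\xi$ is $C_1L$-tame with probability at least $1-k^{-3}$.
\end{claim}

\begin{IEEEproof}
By memorylessness, $E_{(j+1)}=\sum_{q=0}^jY_q/(b-q)$, where the $Y_q$ are independent exponentials of mean $1$. Put $\ell=\lceil w^2\rceil$. By Bernstein's inequality, the exponential tail and a union bound, the following hold with probability at least $1-k^{-3}$. Every sum of at most $2\ell$ consecutive terms $Y_q-1$ is $O(wL)$, and both $Y_0$ and $E_{(b)}$ are $O(L)$.

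Let $\sigma(j)=\sum_{q=1}^j(Y_q-1)/(b-q)$. Then $\sigma=O(L)$ everywhere. Since $0\le h(j)-z_j\le1/(b-j)\le2\psi(j)$, we have $\xi=\sigma+O(L\psi)$. Summation by parts gives
\begin{equation}\label{abel}
|\sigma(j_2)-\sigma(j_1)|=O\Big(\frac{wL}{b-j_2}\Big)\quad\text{if }0\le j_2-j_1\le2\ell .
\end{equation}

Take as knots $j=0$ and the multiples $j$ of $\ell$ with $b-j\ge\ell$. Let $Z(z_j)=\sigma(j)$ at the knots, with $Z$ linear between them and constant after the last one. Consecutive knots $j_1<j_2$ satisfy
\[b-j_1\le2(b-j_2),\qquad z_{j_2}-z_{j_1}\ge\frac\ell{2(b-j_2)}.\]
By (\ref{abel}), $Z$ has Lipschitz constant $O(L/w)$. Every $j$ lies at most $2\ell$ beyond the last knot not exceeding it, so (\ref{abel}) also gives $|\sigma(j)-Z(z_j)|=O(wL/(b-j))$. This is $O(L\psi(j))$ when $b-j\ge w$. When $b-j<w$ we have $\psi(j)>1/2$, and it suffices that $\sigma$ and $Z$ are $O(L)$.
\end{IEEEproof}

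Suppose that $\zeta$ is $A$-tame in some block, with corresponding function $Z$, and put $G(z)=\eta_iz+Z(z)$. By (\ref{g}),
\begin{equation}\label{sandwich}
G(z_j)-3A\psi(j)\le g(j)\le G(z_j)-A\psi(j).
\end{equation}
If the block is not a leaf, then by (\ref{slack}) the slopes of $G$ lie between $(1-\delta)\eta$ and $(1+\delta)\eta$, where $\delta=A/(\eta w)\le1/2$. In particular, $G$ is then an increasing bijection of $[0,\infty)$.

\begin{claim}\label{transfer}
There is an absolute constant $C_2$ such that, if $\zeta$ is $A$-tame in a block, then in each of its children the function $\kappa'j(\bar J'(j)-J'(j))$ is $C_2A$-tame.
\end{claim}

\begin{IEEEproof}
Put $U(I)=b\exp(-G^{-1}(I))$ and $Q=Aw/\eta$. We first show that for all $I\ge0$
\begin{equation}\label{position}
U(I)-30Q\le b-\Psi(I)\le U(I).
\end{equation}
Write $U=U(I)$. If $b-j\ge U$, then $g(j)\le G(z_j)\le I$. This gives the upper bound. The lower bound is trivial unless $U>30Q$. In that case choose an integer $u\in[U-14Q,U-13Q]$, so that $u>U/2$. By (\ref{sandwich}),
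\begin{align*}
g(b-u)&\ge I+\frac\eta2\ln\frac Uu-\frac{3Aw}u\\
&\ge I+\frac{13\eta Q}{2U}-\frac{6Aw}U>I .
\end{align*}
Hence $b-\Psi(I)\ge u$, which proves (\ref{position}).

For real $t\in[0,b']$ let $p(t)=\kappa't^2/2$, so that $p(t)\le\eta$, and define
\[M(t)=U(I_0+p(t))-U(I_0)e^{-p(t)/\eta}.\]
The function $U$ has Lipschitz constant at most $2b/\eta$, and $|p(j)-\kappa'\binom j2|\le1/b$. Using (\ref{Jchild}), and applying (\ref{position}) at both $I_0$ and $I_0+\kappa'\binom j2$, we get
\begin{equation}\label{mismatch}
\bar J'(j)-J'(j)=M(j)+O(Q).
\end{equation}

Write $M=U(I_0)(e^{-y(p)}-e^{-p/\eta})$, where $y(p)=G^{-1}(I_0+p)-G^{-1}(I_0)$. Almost everywhere $dy/dp=(1+O(\delta))/\eta$, and so $y(p)=p/\eta+O(\delta)$ for $p\le\eta$. It follows that $dM/dp=O(b\delta/\eta)$. Since $dp/dt\le\kappa'b'\le1/b$, the function $M(t)$ has Lipschitz constant $O(\delta/\eta)$. Also $M(0)=0$.

We now use the choice of parameters. As $w=rw'$, $\eta=r^{-2}$, and $b$ is within a factor of $2$ of $r^3b'$,
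\begin{equation}\label{scaling}
\frac1{\eta^2wb}=O\Big(\frac1{w'b'}\Big),\qquad\frac w{\eta b}=O\Big(\frac{w'}{b'}\Big).
\end{equation}
By the first relation, $\kappa'tM(t)$ has Lipschitz constant
\[O(\kappa'b'\delta/\eta)=O\big(A/(w'b')\big).\]
Substituting $t=b'(1-e^{-z})$ gives a function of $z$ that vanishes at $0$, has Lipschitz constant $O(A/w')$, and equals $\kappa'jM(j)$ at $z=z'_j$. By (\ref{mismatch}) and the second relation in (\ref{scaling}), this value differs from $\kappa'j(\bar J'(j)-J'(j))$ by
\[O(\kappa'b'Q)=O(Aw'/b')=O(A\psi'(j)).\]
The last step uses $w'\le b'$.
\end{IEEEproof}

Choose $C_0=1+C_1+C_2$. There are at most $k$ blocks, so with probability at least $1-k^{-2}$ the conclusion of Claim \ref{own} holds in all of them. Assume that it does. At the root $\zeta=\xi$ is $A_0$-tame, and $C_1L+C_2A_i\le A_{i+1}$. By Claim \ref{transfer} and induction, $\zeta$ is $A$-tame in every block, so (\ref{sandwich}) holds everywhere. We now check that no failure is declared, and bound the excess $I-g(j)$ at the moment the $(j+1)$st symbol of a block is processed.

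In a leaf $b\le w^2$, so for $u=b-j$ we have
\[(u+w)\ln(b/u)\le b/e+w\ln b\le w^2 .\]
Hence $|G(z_j)|\le Az_j/w\le A\psi(j)$, and (\ref{sandwich}) gives $-4A\psi(j)\le g(j)\le0$. The demand is thus met with $I=0$.

In any other block, $g(j)\le G(z_j)\le\frac32\eta L$. When all its children are fully processed, the supply is
\[m\,\frac{b'-1}{16b}\ge\frac{50rL}{32r^3}>\frac32\eta L .\]
So the children are never exhausted while the demand is unmet. Until the block is fully processed, its supply is raised only when it is below the current demand, and by at most $\kappa'b'\le1/b$ at a time. Since $G$ is nonnegative and increasing, we have $I\le G(z_j)+1/b$ when the $(j+1)$st symbol is processed.

In both cases $I-g(j)\le4Aw/(b-j)$. This quantity is the exposure at that moment minus $E_{(j+1)}$. Summing over $j$ shows that a block contributes at most $4Aw(1+L)$ to (\ref{mean}). Since $m^iw_i\le(51L)^iw_0$, the whole sum (\ref{mean}) is at most
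\[\mu:=\sum_{i=0}^D4m^iA_iw_i(1+L)=O\Big(\sqrt{k/r^D}\,L^{D+2}\Big).\]
From here on, implied constants may depend on $\epsilon$. A Poisson variable of mean at most $\mu$ exceeds $2\mu$ with probability at most $e^{-\mu/3}\le k^{-2}$. The code therefore has error probability at most $1/k$ at overhead $\lceil2\mu\rceil$.

Each of the $O(m^D)$ blocks is opened at most once, with $O(L)$ bits. The feedback thus never exceeds $r^DL^{D+2}$ bits. The subsets of a block in its batch have expected total degree
\[b\sum_na_n=bH(b-1)\le b(1+L+2A),\]
and the sets that involve its parent have expected total degree at most $b$. The expected number of XORs in decoding is therefore $O(kL)$.

Given $1\le B\le k^{1/3-\epsilon}$, take $r=\lfloor(B/L^{D+2})^{1/D}\rfloor$. If $r\ge L$, the code above uses at most $B$ bits and has overhead $O(\sqrt{k/B}\,L^{3D/2+3})$. If $r<L$, then $B=O(L^{2D+2})$. In that case use a single block, which is both root and leaf, with $b=w^2=k$. It needs no feedback. Claim \ref{own} and the argument for leaves give it overhead $O(\sqrt k\,L^2)=O(\sqrt{k/B}\,L^{D+3})$. This completes the proof of the following theorem.

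\begin{theorem}\label{upper}
Fix $\epsilon\in(0,1/3)$ and let $D=\lceil1/\epsilon\rceil$. For large $k$ and $1\le B\le k^{1/3-\epsilon}$, there is a code with $B$ bits of feedback and no precode that has error probability at most $1/k$ at overhead
\[W=O\Big(\sqrt{k/B}\,(\ln k)^{2D+3}\Big).\]
Its output symbols are independent and identically distributed between feedback messages, and BP decodes it with $O(k\ln k)$ XORs in expectation. The implied constants depend only on $\epsilon$.
\end{theorem}

Theorems \ref{lower} and \ref{upper} together give (\ref{law}).

\section{Conclusion}

For XOR codes that must work under every erasure pattern, and for each fixed $0\le\beta<1/3$, the optimal overhead of BP with $k^\beta$ bits of noiseless, immediate feedback is $k^{(1-\beta)/2+o(1)}$. This is the standard deviation that a random walk accumulates over the $k^{1-\beta}$ decoding steps per feedback bit. For $\beta>0$ it cannot be reached by adapting the degrees of an LT-code.

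Both of our arguments stop near $k^{1/3}$ bits. There the expected waste guaranteed by a costly scan drops to a constant, and the leaves of the tree shrink to constant size. The trade-off beyond this point remains open, including the number of bits needed for zero overhead. It would also be useful to remove the logarithmic factors in (\ref{law}), and to decide whether the lower bound extends to encoders with dependent output symbols that are designed for one fixed erasure probability.

\begin{thebibliography}{16}

\bibitem{luby} M. Luby, ``LT codes,'' in \emph{Proc. FOCS}, 2002, pp. 271--280.

\bibitem{raptor} A. Shokrollahi, ``Raptor codes,'' \emph{IEEE Trans. Inf. Theory}, vol. 52, pp. 2551--2567, 2006.

\bibitem{finite} R. Karp, M. Luby, and A. Shokrollahi, ``Finite length analysis of LT codes,'' in \emph{Proc. ISIT}, 2004.

\bibitem{second} G. Maatouk and A. Shokrollahi, ``Analysis of the second moment of the LT decoder,'' arXiv:0902.3114, 2009.

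\bibitem{rt} A. Beimel, S. Dolev, and N. Singer, ``RT oblivious erasure correcting,'' \emph{IEEE/ACM Trans. Netw.}, vol. 15, pp. 1321--1332, 2007.

\bibitem{shifted} A. Hagedorn, S. Agarwal, D. Starobinski, and A. Trachtenberg, ``Rateless coding with feedback,'' in \emph{Proc. INFOCOM}, 2009, pp. 1791--1799.

\bibitem{online} Y. Cassuto and A. Shokrollahi, ``Online fountain codes with low overhead,'' \emph{IEEE Trans. Inf. Theory}, vol. 61, 2015.

\bibitem{silas} S. Silas, ``Real-time oblivious erasure correction with linear time decoding and constant feedback,'' arXiv:2101.11136, 2021.

\bibitem{doped} S. Kokalj-Filipovi\'c, P. Spasojevi\'c, and E. Soljanin, ``Doped fountain coding for minimum delay data collection in circular networks,'' arXiv:1001.3765, 2010.

\bibitem{role} J. H. S{\o}rensen, P. Popovski, and J. {\O}stergaard, ``On the role of feedback in LT codes,'' arXiv:1012.2673, 2010.

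\bibitem{rfc} J. H. S{\o}rensen, T. Koike-Akino, and P. Orlik, ``Rateless feedback codes,'' in \emph{Proc. ISIT}, 2012.

\bibitem{nonuniform} M. Hashemi, Y. Cassuto, and A. Trachtenberg, ``Fountain codes with nonuniform selection distributions through feedback,'' arXiv:1504.01802, 2015.

\bibitem{dn} R. W. R. Darling and J. R. Norris, ``Structure of large random hypergraphs,'' \emph{Ann. Appl. Probab.}, vol. 15, pp. 125--152, 2005.

\bibitem{ms} E. Maneva and A. Shokrollahi, ``New model for rigorous analysis of LT-codes,'' arXiv:cs/0512029, 2005.

\bibitem{sellke} T. Sellke, ``On the asymptotic distribution of the size of a stochastic epidemic,'' \emph{J. Appl. Probab.}, vol. 20, pp. 390--394, 1983.

\bibitem{ccfs} J. T. Chayes, L. Chayes, D. S. Fisher, and T. Spencer, ``Finite-size scaling and correlation lengths for disordered systems,'' \emph{Phys. Rev. Lett.}, vol. 57, pp. 2999--3002, 1986.

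\end{thebibliography}

\end{document}
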